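\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\sgn}{sign}

\title{Support and density of one dimensional Riesz gases
in analytic and polynomial potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider particles on an interval, with or without hard walls, interacting through $-\sgn(k)|x|^k$, where $-1<k<2$ and $k\ne0,1$. In a confining real analytic potential, the equilibrium measure lives on finitely many intervals, apart from possible atoms at the walls when $k>1$. For polynomial potentials on the line we determine all possible supports: a given union of $N$ intervals, with given degenerate points of total multiplicity $M$, occurs in degree at most $d$ if and only if $2(N+M)\le d$. We also obtain the sharp bounds in the presence of walls. If the right edge is not a wall and has multiplicity $m$, the left large deviation function of the rightmost particle vanishes there to order $4m+3$, and we compute its leading coefficient. Finally, for $1<k<2$, the potential $|x|^\beta$ gives one interval when $k<\beta\le2$ and two when $\beta>2$.
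\end{abstract}

\section{Introduction}

A one dimensional Riesz gas consists of $n$ particles in a closed interval $\Sigma$, held by a potential $Q$ and repelling each other through a power of their distance. Put $V_k(x)=\sgn(k)|x|^k$. In the normalization of Bouali \cite{B}, its law $\mathbb P_n$ has density proportional to
\[
\exp\Big(-n^{1+\epsilon_k}\sum_iQ(x_i)+n^{\epsilon_k}\sum_{i\ne j}V_k(x_i-x_j)\Big),
\]
where $\epsilon_k=k$ for $k>0$ and $\epsilon_k=1+k$ for $k<0$. We call the finite endpoints of $\Sigma$ \emph{walls}, and denote their number by $\tau$.

Two exponents are classical. For $k=1$, the jellium model, the equation for the limiting density is local. The limit $k\to0$ is the log-gas. Its support in an analytic potential is a finite union of intervals, and its degenerate points are classified \cite{DKM,KM}. These results rest on a quadratic equation for the Cauchy transform which is special to the logarithm.

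For other exponents, explicit results concern particular potentials. The potential $x^2$, with and without a wall, was studied in the physics literature \cite{Ag,K1,K2}. There a third order transition for the rightmost particle was found, as well as an isolated atom at the wall when $k>1$. For $|k|<1$, Bouali \cite{B} computes the density for $|x|^\beta$ on the line and for $x^2$ and $x$ on a half-line. Byun, Forrester, Majumdar and Schehr \cite{BFMS} construct families of radial examples supported on a ball, including degenerate edges; in dimension one their range is $-1<k\le1$. Walls in higher dimensional quadratic traps are treated in \cite{BLY,LW}.

Here we treat all analytic potentials. Throughout, $k\in(-1,2)\setminus\{0,1\}$, the interval $\Sigma$ is not a point, $Q$ is continuous, and, if $\Sigma$ is unbounded,
\begin{equation}\label{H}
Q(x)-4|x|^k\to+\infty\qquad(|x|\to\infty,\ x\in\Sigma).
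\end{equation}
The equilibrium measure $\mu$ is the probability measure on $\Sigma$ that minimizes
\[
E(\nu)=\int Q\,d\nu-\iint V_k(x-y)\,\nu(dx)\nu(dy).
\]
We write $S$ for its support and $E^*_\Sigma=E(\mu)$. A function is called analytic on a set if it has a real analytic extension to a neighbourhood of that set.

The first result (Theorem \ref{T1}) describes $\mu$ for analytic $Q$. It has a density $f$ on a finite number $N$ of intervals, and possibly, when $k>1$, isolated atoms at the walls. At an endpoint $e$ which is not a wall,
\begin{equation}\label{edge}
f(x)\sim\alpha|x-e|^{\frac{1-k}2+2m},\qquad\alpha>0,\quad m\in\{0,1,2,\dots\}.
\end{equation}
We call $m$ the multiplicity of $e$. An interior zero of $f$ of order $2m$ also has multiplicity $m$; the general definition is in Section 3. Let $M$ be the sum of all multiplicities.

The second result (Theorem \ref{T2}) is the main one. If $Q$ is a polynomial of degree $d$, then
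\begin{equation}\label{bound}
2(N+M)\le\begin{cases}d+\tau,&k<1,\\ d,&k>1.\end{cases}
\end{equation}
Conversely, take any finite union of compact intervals in $\Sigma$, containing the walls if $k<1$, and prescribe any multiplicities at finitely many of its points. Up to an additive constant, exactly one polynomial produces these data with equality in \eqref{bound}. We also give the form of $f$ for every polynomial $Q$. It extends the half-line formulas of \cite[Theorem 6.3 and Section 9]{B}.

The third result (Proposition \ref{Ull}) concerns $Q=|x|^\beta$ on $\R$, with $1<k<2$ and $\beta>k$. The support is one interval if $\beta\le2$ and two intervals if $\beta>2$. This corrects \cite[Proposition 5.2(2)]{B}.

The last result (Theorem \ref{T3}) concerns the left large deviation function of the rightmost particle,
\[
\Phi(\omega)=E^*_{\Sigma\cap(-\infty,\omega]}-E^*_\Sigma .
\]
If $Q$ is analytic and $b=\max S$ is not a wall, then
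\[
\Phi(b-\varepsilon)\sim K_{k,m}\,\alpha^2\varepsilon^{4m+3},
\]
where $\alpha,m$ are given by \eqref{edge} at $b$, and $K_{k,m}$ is explicit and independent of $Q$. For the log-gas, third and higher order transitions of this kind are discussed in \cite{MS}.

For $|k|<1$ the equilibrium problem is an obstacle problem for a fractional Laplacian of order $1+k<2$. Away from the walls, finiteness of the free boundary and the possible exponents are then essentially known \cite{FS}. For $k>1$ the order exceeds two and the comparison principle is lost; see \cite{DHP} for regularity results in such problems. To our knowledge, Theorem \ref{T1} for $k>1$, the bound \eqref{bound} with its converse, and Theorem \ref{T3} for general potentials with $k>1$ or $m\ge1$ are new.

We use the extension of Caffarelli and Silvestre \cite{CS}, and the extension of analytic obstacles as in \cite{GR,FS}. The idea of following nodal domains in a half-plane goes back to Lewy's work on the thin obstacle problem \cite{Le}, and was used for the fractional Laplacian by Frank and Lenzmann \cite{FL}. For $k>1$ we apply it to the second derivative of the effective potential.

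\section{Variational conditions}

For a tempered distribution $\eta$ whose Fourier transform is a function, put
\begin{equation}\label{norm}
\|\eta\|^2=\frac{c_k}{2\pi}\int|\xi|^{-1-k}|\hat\eta(\xi)|^2d\xi,
\qquad c_k=2\Gamma(1+k)\Big|\sin\frac{\pi k}2\Big|.
\end{equation}
It is classical that $\|\eta\|^2=-\iint V_k(x-y)\,\eta(dx)\eta(dy)$ when $\eta$ is a difference of compactly supported measures of finite energy, of equal masses if $k>0$. The kernel $\frac12Q(x)+\frac12Q(y)-V_k(x-y)$ is lower semicontinuous and tends to $+\infty$ at infinity. Hence $\mu$ exists, is unique and has compact support, by the standard argument (see \cite[Theorems 2.4 and 4.2]{B}).

Let $h=\frac12Q-V_k*\mu-C$, with $C$ chosen so that $\int h\,d\mu=0$. For a compactly supported probability measure $\nu$ of finite energy,
\begin{equation}\label{quad}
E(\nu)-E(\mu)=2\int h\,d\nu+\|\nu-\mu\|^2 .
\end{equation}
To treat both ranges of $k$ together, set
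\[
s=-k,\quad g=C-\tfrac12Q\quad(k<1);\qquad\quad
s=2-k,\quad g=\frac{Q''}{2k(k-1)}\quad(k>1).
\]
Thus $0<|s|<1$. Define
\[
U^\nu(z)=\sgn(s)\int|z-t|^{-s}\nu(dt)\quad(z\in\mathbb C),\qquad W=U^\mu-g .
\]
Then
\begin{equation}\label{hW}
h=W\quad(k<1),\qquad\qquad h''=-k(k-1)W\quad(k>1).
\end{equation}
In the second case $h$ is $C^1$ and $h'$ is locally absolutely continuous, provided the same is true of $Q$.

\begin{proposition}\label{P1}
\begin{enumerate}
\item We have $h\ge0$ on $\Sigma$ and $h=0$ on $S$. These conditions characterize $\mu$ among compactly supported probability measures of finite energy.
\item Let $Q$ be $C^2$. Let $\A$ be the set of isolated points of $S$, and $X=S\setminus\A$. Then $\A$ is empty if $k<1$ and consists of walls if $k>1$. Moreover $W=0$ on $X$, and $U^\mu$ is continuous on $\mathbb C\setminus\A$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $s>0$, then $\int_0^1|x+ru-t|^{-s}du\le c|x-t|^{-s}$ for all real $r$. Thus, for $\theta(u)=1$ or $\theta(u)=2(1-u)$,
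\begin{equation}\label{av}
\lim_{r\to0}\int_0^1\theta(u)U^\mu(x+ru)\,du=U^\mu(x).
\end{equation}
This follows from dominated convergence if $U^\mu(x)<\infty$, and from Fatou's lemma otherwise.

1) Apply \eqref{quad} to $(1-t)\mu+t\nu$ and let $t\to0$, to get $\int h\,d\nu\ge0$. Let $\nu$ be uniform on a short interval ending at $x$. Then $h(x)\ge0$, by continuity if $k>0$ and by \eqref{av} if $k<0$. The set $\{h>0\}$ is relatively open and $\mu$-null, so it misses $S$. The converse follows from \eqref{quad}, written with the candidate measure in place of $\mu$.

2) An isolated point of $S$ is an atom. For $k<0$ there are no atoms, since the energy is finite. For $0<k<1$, dominated convergence gives $h(x+r)=-\mu(\{x\})|r|^k+o(|r|^k)$ at $x\in S$, so again there are none.

Let $k>1$. If $x\in S$ and $h'(x)=0$, then Taylor's formula and \eqref{av} give
\[
\lim_{r\to0}h(x+r)/r^2=-\tfrac12k(k-1)W(x).
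\]
At a point of $X$ the function $h$ has a non-isolated zero, so $h'(x)=0$ and $W(x)=0$. At an atom interior to $\Sigma$ we would have $h'(x)=0$ and $W(x)=+\infty$, contradicting $h\ge0$.

Continuity of $U^\mu$ is clear for $s<0$. For $s>0$, the potential of $\mu|_X$ has a continuous restriction to $X$. It is therefore continuous in the plane, by the continuity principle \cite[Theorem 1.7]{La}.
\end{proof}

\section{Determination of the equilibrium measure}

For disjoint intervals $I_l=[a_l,b_l]$ with $a_l<b_l$, put
\[
w_l(x)=|(x-a_l)(x-b_l)|^{\frac{s-1}2}.
\]
Let $\F$ be the space of functions equal to $w_lp_l$ on each $I_l$, with $p_l$ analytic on $I_l$, and to zero elsewhere. We call the $p_l$ the \emph{numerators}. By H\"older's inequality, $U^f$ is continuous on $\mathbb C$ for $f\in\F$.

\begin{theorem}\label{T1}
Let $Q$ be analytic on $\Sigma$. Then $X$ is a finite union of disjoint intervals $I_1,\dots,I_N$, where $N=0$ is possible only if $k>1$, and $\mu|_X$ has a density $f\in\F$. For $x\in I_l$ let $j(x)\ge0$ be the order of vanishing of $p_l$ at $x$. At an endpoint which is not a wall, $j$ is odd if $k<1$ and even if $k>1$.
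\end{theorem}

We define the multiplicities by
\[
m(x)=\lfloor j(x)/2\rfloor,\qquad M=\sum_{x\in X}m(x).
\]
The last assertion of the theorem is then \eqref{edge}.

The proof needs three lemmas. We state them for signed measures, as Section 4 requires. Consider any nonempty compact set $X\subset\R$ and any finite set $\A\subset\R$ outside its convex hull, with $\A=\emptyset$ if $s<0$. Let $\nu$ be a finite signed measure on $X\cup\A$, with positive mass at each point of $\A$, such that $U^\nu$ is continuous on $\mathbb C\setminus\A$. Suppose that $U^\nu=g$ on $X$, where $g$ is analytic on the convex hull of $X\cup\A$. Put
\[
G(x+iy)=\sum_{j\ge0}\frac{(-y^2/4)^j}{j!\,(\frac{1+s}2)_j}\,g^{(2j)}(x),
\qquad W=U^\nu-G,
\]
where $(\cdot)_j$ is the rising factorial. Fix an open ellipse $\Omega\supset X\cup\A$, symmetric about $\R$, on whose closure $G$ is analytic. By Cauchy's estimates a thin ellipse will do, and for polynomial $g$ any large disc will do. Let $\Lambda$ be the closed upper half of $\partial\Omega$.

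Off $X\cup\A$, the function $W$ is analytic, even in $y$, and satisfies
\begin{equation}\label{pde}
W_{xx}+W_{yy}+\frac sy\,W_y=0 .
\end{equation}
It obeys the strong maximum and minimum principles there. For $y\ne0$ this is Hopf's theorem. At real points it follows from the mean value property on circles with weight $|y|^s$, which comes from the divergence theorem because $|y|^sW_y=O(|y|^{1+s})$.

Call a real point $x$ \emph{positive} if $W(x+iy)>0$ for all small $y>0$, and define \emph{negative} points likewise. If $W(x)\ne0$, then $x$ has the sign of $W(x)$. For $x\in X$,
\[
W(x+iy)=-y^{-s}\int\phi\Big(\frac{x-t}y\Big)\nu(dt)+O(y^2),
\]
where $\phi(t)=\sgn(s)\big(|t|^{-s}-(1+t^2)^{-s/2}\big)$ is positive, integrable and $O(|t|^{-s-2})$ at infinity. Since $1-s<2$, we obtain two facts.
\begin{itemize}
\item[(S1)] If $\nu\ge0$, then $\nu$-almost every $x\in X$ is negative. Indeed, $\nu$-almost everywhere, $\liminf_{y\to0}\nu([x-y,x+y])/y>0$.
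\item[(S2)] If $\nu$ has a continuous density $f$ near $x\in X$ and $f(x)\ne0$, then $x$ has the sign of $-f(x)$.
\end{itemize}

\begin{lemma}\label{L1}
Let $x_0<\dots<x_r$ be real points of $\Omega$ with alternating signs. If $\A\ne\emptyset$, assume that $x_0$ and $x_r$ are negative and lie in $X$. Then $W$ takes the same sequence of signs at $r+1$ points of $\Lambda$, ordered from left to right.
\end{lemma}

\begin{proof}
Work in the closed upper half of $\Omega$, with $W=+\infty$ on $\A$. Let $O_i$ be the component of $\{W\ne0\}$ containing the points just above $x_i$. If $O_i$ contains no point of $\A$, it meets $\Lambda$. Otherwise $|W|$, which vanishes on the relative boundary of $O_i$, would attain a positive maximum over $O_i$ at a point of $\Omega\setminus(X\cup\A)$, against the maximum principle. So $x_i$ is joined to a point $z_i\in\Lambda$ by a simple arc through the open half-ellipse, along which $W$ has the sign of $x_i$, except possibly at $x_i$ itself.

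This applies to every $i$ if $\A=\emptyset$, and always to the negative points. If $\A\ne\emptyset$, the component of a positive $x_i$ is confined between the arcs of $x_{i-1}$ and $x_{i+1}$. It therefore misses $\A$, and the argument applies to it as well. Consecutive arcs are disjoint, so $z_i$ lies to the left of $z_{i+1}$ by the Jordan curve theorem.
\end{proof}

\begin{lemma}\label{L2}
Let $X=I_1\cup\dots\cup I_N$. The map $f\mapsto U^f|_X$ is a bijection from $\F$ onto the analytic functions on $X$. The numerators depend continuously on $U^f|_X$ in the $C^\infty(X)$ topology. A finite measure on $X$ whose potential has an analytic restriction to $X$ has a density in $\F$.
\end{lemma}

\begin{proof}
Let $P_j$ be the orthonormal polynomials of the weight $w_l$ on $I_l$. We use the identity of P\'olya, Szeg\H o and Popov (see \cite[Lemma 2.6]{GCO}):
\begin{equation}\label{PS}
U^{w_lP_j}=\lambda_jP_j\ \text{ on }I_l,\qquad
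\lambda_j=\sgn(s)\frac{\pi}{\cos(\pi s/2)}\frac{(s)_j}{j!}.
\end{equation}
Here $|\lambda_j|\asymp(1+j)^{s-1}$. A function on $I_l$ is analytic exactly when its coefficients in the basis $P_j$ decay exponentially, and the $C^\infty$ topology is that of rapidly decreasing coefficients. This proves the first two assertions for $N=1$.

If a finite signed measure on $I_l$ has zero potential on $I_l$, then \eqref{PS} and Fubini's theorem show that it annihilates every $P_j$, so it is zero. Mass outside $I_l$ creates an analytic potential on $I_l$. Together these facts prove the third assertion for every $N$.

Let $t\notin I_l$. The substitution $x\mapsto1/(x-t)$ in the case $j=0$ of \eqref{PS} gives Riesz's formula: on $I_l$, the potential of $\delta_t$ equals that of the density $\frac{\cos(\pi s/2)}{\pi}\frac{w_l(x)}{w_l(t)|x-t|}$ on $I_l$. The equation $U^f=g$ on $X$ is thus equivalent to
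\begin{equation}\label{Fred}
p_l(x)+\frac{\cos(\pi s/2)}\pi\sum_{i\ne l}\int_{I_i}
\frac{w_i(t)\,p_i(t)}{w_l(t)\,|x-t|}\,dt=p_l^0(x),\qquad x\in I_l,
\end{equation}
where $p_l^0$ solves the problem on $I_l$ alone. The integral operator is compact on $C(X)$, maps it continuously into $C^\infty(X)$, and has analytic values. By the Fredholm alternative it remains to prove injectivity.

Suppose $U^f=0$ on $X$. If $s>0$, then $f=0$ because the kernel is positive definite. If $s<0$, take a probability density $f_0\in\F$ and put $\eta=f-cf_0$, with $c=\int f$. Then
\[
0\le\|\eta\|^2=\int U^\eta\eta=c^2\int U^{f_0}f_0 .
\]
The last integral is negative, so $c=0$ and $f=\eta=0$.
\end{proof}

\begin{lemma}\label{L3}
Suppose $\nu|_X$ has a density $f\in\F$. Suppose that, at distance $\delta\to0$ from an endpoint and inside $X$, we have $f\sim\alpha\delta^{j+(s-1)/2}$ with $\alpha\ne0$. Then at distance $\delta$ outside $X$,
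\[
W\sim(-1)^{j+1}c\,\alpha\,\delta^{j+(1-s)/2},\qquad c>0 .
\]
\end{lemma}

\begin{proof}
By symmetry, consider a right endpoint $b$. Near $b$, the distributional derivative $f^{(j)}$ is a function of size $O(|x-b|^{(s-1)/2})$. Hence $W$ is $C^j$ on $\R$ near $b$, and its derivatives up to order $j$ vanish at $b$. For a small fixed $\delta_0$,
\[
W^{(j+1)}(b+\delta)=(-1)^{j+1}|(s)_{j+1}|\int_0^{\delta_0}
\frac{f(b-t)\,dt}{(\delta+t)^{s+j+1}}+O(1).
\]
The substitution $t=\delta u$ shows that the integral is asymptotic to a positive multiple of $\alpha\delta^{-(1+s)/2}$. Integrate $j+1$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $X\ne\emptyset$. By Proposition \ref{P1}, the preceding setting applies to $\nu=\mu$.

a) \emph{Every bounded gap $(a,b)$ of $X$ contains a point where $W>0$.} We have $h\ge0$ and $h(a)=h(b)=0$. If $W\le0$ on the gap, then \eqref{hW} forces $h=0$ there, so $U^\mu=g$ on $(a,b)$. Now
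\[
|(U^\mu)^{(2j)}(x)|=|(s)_{2j}|\int|x-t|^{-s-2j}\mu(dt),
\]
so the Taylor series of $U^\mu$ at $x$ has radius of convergence at most $\operatorname{dist}(x,S)$. As $x\to b$, this contradicts the analyticity of $g$ at $b$.

b) \emph{There are finitely many gaps.} Any $r$ bounded gaps divide $X$ into $r+1$ parts of positive measure. Choose a negative point in each part by (S1), and a positive point in each gap by a). By Lemma \ref{L1}, $W$ changes sign at least $2r$ times on $\Lambda$. Since $W$ is analytic on this compact arc, $r$ is bounded. As $X$ has no isolated points, it is a finite union of nondegenerate intervals. Lemma \ref{L2} gives $f\in\F$, and no numerator vanishes identically because $X\subset S$.

c) \emph{Parity.} Consider an endpoint $e$ which is not a wall, and apply Lemma \ref{L3} with $\alpha>0$. If $k<1$, then $W\ge0$ just outside $X$, so $j$ is odd. If $k>1$, then $h(e)=h'(e)=0$ and $h\ge0$. By \eqref{hW}, $W$ cannot be positive just outside $X$, so $j$ is even.
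\end{proof}

\section{Polynomial potentials}

Let $v_l\in\F$ be the function whose potential is $1$ on $I_l$ and $0$ on the other intervals. It depends only on $s$ and the endpoints, and is determined by \eqref{Fred}. For $N=1$ it is a constant multiple of $w_1$. Put $T(x)=\prod_{\omega\in\A}(x-\omega)$.

\begin{theorem}\label{T2}
\begin{enumerate}
\item If $Q$ is a polynomial of degree $d$, then $2(N+M)\le d+\tau$ for $k<1$, and $2(N+M)\le d$ for $k>1$.
\item In that case
\[
f=\frac1T\sum_{l=1}^Nq_lv_l ,
\]
where the $q_l$ are polynomials of degree at most $d$ if $k<1$, and at most $d-2+\deg T$ if $k>1$.
\item Let $X\subset\Sigma$ be any union of $N\ge1$ disjoint nondegenerate compact intervals, containing the walls if $k<1$. Let $m:X\to\{0,1,\dots\}$ have finite sum $M$. There is a polynomial $Q$ satisfying \eqref{H}, whose degree gives equality in 1), and whose equilibrium measure has support $X$ and multiplicities $m$. It is unique up to an additive constant.
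\end{enumerate}
\end{theorem}

We return to the setting of Lemma \ref{L1}. Now $X$ is a finite union of intervals, $\nu|_X$ has a density $f\in\F$ of any sign, and $g\ne0$ is a polynomial of degree $D$. By a \emph{zero} we mean a zero of some $p_l$ in $I_l$, or a zero of $W$ in $\R\setminus(X\cup\A)$. To \emph{perturb by a polynomial $\tilde g$} is to replace $(g,f)$ by $(g+\tilde g,f+\tilde f)$, where $\tilde f\in\F$ has potential $\tilde g$ on $X$. The atoms are unchanged, and $W$ still vanishes on $X$.

\begin{lemma}\label{L4}
\begin{enumerate}
\item If $\Omega$ is a sufficiently large disc centred at $0$, then $W|_\Lambda$ vanishes at exactly $D$ points. It vanishes there to first order, and they are not the ends of $\Lambda$.
\item Let finitely many zeros $x$, of finite orders $j(x)$, be given. There are arbitrarily small perturbations, within a fixed finite dimensional space, which split each $x$ into $j(x)$ nearby simple zeros. These lie in the interior of $X$ when $x\in X$.
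\item If $\A=\emptyset$, there are at most $D$ zeros, counted with their orders.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The extension $G$ of $x^D$ has the form $r^DP(\cos\theta)$, with $P$ a polynomial and $P(1)=1$. Equation \eqref{pde} becomes Gegenbauer's equation. So $P$ is the orthogonal polynomial of degree $D$ for the weight $(1-u^2)^{(s-1)/2}$, and has $D$ simple roots in $(-1,1)$. For $D\ge1$, the function $r^{-D}W(re^{i\theta})$ converges in $C^1[0,\pi]$ to a nonzero multiple of $P(\cos\theta)$, because $-s<1$. For $D=0$, use $W(z)=\sgn(s)\nu(\R)|z|^{-s}-g+o(1)$.

2) We first show that finitely many derivatives of the numerators of $\tilde f$ at points of $X$, and of $U^{\tilde f}-\tilde g$ at points outside $X$, can be prescribed freely. This is clear if $\tilde g$ only has to be analytic near $X$ and near these points: choose $\tilde f$ first and then $\tilde g$. By Weierstrass approximation and the continuity in Lemma \ref{L2}, the data obtained from polynomials form a dense linear subspace of the finite dimensional space of all data. Hence all data are obtained from polynomials.

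Choose a space $\mathcal E$ of polynomials which is mapped bijectively onto the derivatives of orders less than $j(x)$ at the given zeros $x$. Choose $j(x)$ distinct nodes near each $x$, interior to $X$ if $x\in X$. As the nodes tend to $x$, divided differences tend to Taylor coefficients. So, for nodes close enough, a unique $\tilde g\in\mathcal E$ makes all nodes zeros of the perturbed problem, and $\tilde g\to0$. By Hurwitz's theorem these zeros are simple, and there are no others near $x$.

3) Take $\Omega$ as in 1), large enough to contain the points considered below. The conclusion of 1) persists under small perturbations from a finite dimensional space.

Suppose a numerator vanishes identically, or $W$ vanishes on an interval outside $X$. By the first paragraph of 2), a small multiple of a suitable perturbation produces $D+2$ points of alternating signs there; on $X$ we use (S2). This contradicts Lemma \ref{L1} and 1). So all zeros have finite order.

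Now split finitely many zeros, of total order $Z$, by 2). Each of the $Z$ simple zeros has points of opposite signs on its two sides. This gives $Z+1$ points of alternating signs, and Lemma \ref{L1} yields $Z\le D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
1) We may assume $N\ge1$. Then $g\ne0$, since $g=U^\mu\ne0$ on $X$. Its degree is $D=d$ for $k<1$ and $D=d-2$ for $k>1$. Fix a large disc, and split all zeros of the numerators by Lemma \ref{L4}.

Before the perturbation, $p_l$ is positive away from its zeros. Afterwards, by (S2), the interval $I_l$ contains an alternating sequence which begins and ends with negative points and has $\sum_{x\in I_l}m(x)$ positive points. Each bounded gap keeps a positive point, by step a) in the proof of Theorem \ref{T1}. By Lemma \ref{L1}, the perturbed $W$ has at least $2(N-1+M)$ sign changes on $\Lambda$ between two points where it is negative.

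For $k>1$ this gives $2(N-1+M)\le d-2$. For $k<1$, exactly $2-\tau$ ends of $\Lambda$ belong to $\Sigma$. There $W=h$ is nonnegative and nonzero, and it stays positive after the perturbation. Each such end adds a sign change, so $2(N-1+M)+2-\tau\le d$.

2) Since the kernel is homogeneous of degree $-s$, every compactly supported measure $\nu$ satisfies
\begin{equation}\label{mult}
(U^{x\nu})'=x\,(U^\nu)'+s\,U^\nu
\end{equation}
as distributions on $\R$. Let $\mathcal P_j\subset\F$ consist of the functions whose potential is, on each $I_l$, a polynomial of degree at most $j$. By Lemma \ref{L2} it has dimension $N(j+1)$. By \eqref{mult} and induction, the potential of $x^iv_l$ on $X$ is $\frac{(s)_i}{i!}x^i\chi_{I_l}$ plus a piecewise polynomial of lower degree. Since $(s)_i\ne0$, the functions $x^iv_l$ with $i\le j$ form a basis of $\mathcal P_j$. Finally $T\mu=Tf\,dx$, and \eqref{mult} gives $Tf\in\mathcal P_{D+\deg T}$.

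3) Let $D=2(N+M)-\tau$ if $k<1$, and $D=2(N+M)-2$ if $k>1$. To a polynomial $g$ of degree at most $D$ associate the function $f\in\F$ with potential $g$ on $X$, and $W=U^f-g$. Impose the following linear conditions.
\begin{itemize}
\item If $k<1$: the numerators vanish to order at least $2m(x)+1$ at the endpoints which are not walls, and to order at least $2m(x)$ at the other points.
\item If $k>1$: the numerators vanish to order at least $2m(x)$ at each $x$, and $\int W\,dx=\int xW\,dx=0$ over each bounded gap.
\end{itemize}
In both cases there are $D$ conditions on $D+1$ coefficients, so there is a solution $g\ne0$. The two integral conditions force at least two zeros in each gap. Thus there are at least $D$ zeros in both cases. By Lemma \ref{L4}(3), $g$ has degree exactly $D$, the prescribed orders are exact, the two zeros in each gap (for $k>1$) are simple, and there are no other zeros.

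Let $\Psi=-f$ in the interior of $X$ and $\Psi=W$ outside $X$. By Lemma \ref{L3}, $\Psi$ changes sign across an endpoint exactly when the numerator vanishes there to odd order. Hence $f$ has the same sign on all the intervals. Normalize $g$ so that $f$ is a probability density.

If $k<1$, then $W>0$ on $\Sigma\setminus X$. Take $Q=-2g$, so that $h=W$. If $\Sigma$ is unbounded, then $D\ge1$ and $Q>-2U^f=O(|x|^k)$ at infinity in $\Sigma$. This implies \eqref{H}.

If $k>1$, then $W<0$ on the two unbounded components of $\R\setminus X$, and $W$ has signs $-,+,-$ in each bounded gap. Choose $Q$ with $Q''=2k(k-1)g$ such that $h=\frac12Q-V_k*f$ vanishes on $I_1$. The integral conditions give $h=h'=0$ on all of $X$. In a gap, $h$ is convex, then concave, then convex, with zero value and slope at both ends. So it is positive there. It is also positive on the unbounded components, where it is strictly convex. On those components $g>U^f>0$, which implies \eqref{H}.

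In both cases Proposition \ref{P1} shows that $f\,dx$ is the equilibrium measure.

For uniqueness, any $Q$ with the stated properties gives a solution $g$ of the same linear conditions, by Theorem \ref{T1} and \eqref{hW}. Every nonzero solution has degree exactly $D$, so the solutions form a line. The total mass then determines $f$, and the equation $h=0$ on $X$ determines $Q$ up to a constant.
\end{proof}

\begin{example}\rm
Let $|k|<1$ and $\Sigma=[\omega,\infty)$, with $Q=x^2$ or $Q=x$. Then $N=1$ and $M=0$. The density is $((x-a)(b-x))^{-(1+k)/2}q(x)$, where $q$ has degree at most $2$ or $1$ respectively, and $q(b)=0$. These are the forms found in \cite{B}. For any confining quartic on $\R$, and every $k$ in our range, the support is either one interval with $M\le1$ or two intervals with $M=0$.
\end{example}

\section{Ullman density for $1<k<2$}

\begin{proposition}\label{Ull}
Let $1<k<2$, $\Sigma=\R$ and $Q=|x|^\beta$.
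\begin{enumerate}
\item If $k<\beta\le2$, there are $c,A>0$ such that $S=[-A,A]$ and $\mu$ has density
\[
f(x)=cA^{\beta-2}(A^2-x^2)^{\frac{1-k}2}
+c(2-\beta)\int_{|x|}^Ar^{\beta-3}(r^2-x^2)^{\frac{1-k}2}dr .
\]
\item If $\beta>2$, then $S=[-b,-a]\cup[a,b]$ with $0<a<b$.
\end{enumerate}
\end{proposition}

In \cite[Proposition 5.2(2)]{B}, a single interval and a density vanishing at its ends are asserted for all $\beta>k$. Both parts above show that this cannot hold. A similar loss of the origin is suggested by numerical results in higher dimensions; see \cite[Remark 8]{BFMS}.

\begin{proof}
Here $s=2-k$, and $g$ is a positive multiple of $|x|^{\beta-2}$.

1) The potential of $(r^2-x^2)^{(s-1)/2}\chi_{(-r,r)}$ is $\varphi(x/r)$. The function $\varphi$ is constant on $[-1,1]$ by \eqref{PS}, decreases in $|x|$ outside, and is $O(|x|^{-s})$. For $\beta<2$ it follows that
\[
U^f(x)=c(2-\beta)\int_0^\infty\varphi\Big(\frac x{\min(r,A)}\Big)r^{\beta-3}dr
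\le c(2-\beta)\int_0^\infty\varphi\Big(\frac xr\Big)r^{\beta-3}dr,
\]
with equality for $|x|\le A$. For $x\ne0$ the last integral converges, because $k<\beta<2$, and it is a multiple of $|x|^{\beta-2}$. For $\beta=2$, use $U^f\le c\varphi(0)$ instead.

Choose $c$ so that the right side is $g$. The mass of $f$ is proportional to $A^{\beta-k}$, so we can choose $A$ to make it $1$. Then $h$ is even, $h''=0$ on $(-A,A)$ and $h''\ge0$ outside. Proposition \ref{P1}(1) applies.

2) By Proposition \ref{P1}, $S$ has no isolated points and $U:=U^\mu$ equals $g$ on $S$. Since $U(0)>0=g(0)$, we have $0\notin S$. By uniqueness $S$ is symmetric.

Suppose $S$ has a bounded gap inside $(0,\infty)$. There the Cauchy--Schwarz inequality gives $(s+1)U'^2\le sUU''$, so $U^{-1/s}$ is concave. The function $g^{-1/s}$ is strictly convex, and the two agree at the ends of the gap. Hence $U<g$ in the gap. By \eqref{hW}, $h$ is strictly convex there. As it vanishes at both ends, it is negative, a contradiction.
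\end{proof}

\section{Large deviations of the maximal particle}

When $e^{-Q}$ is integrable on $\Sigma$, the logarithm of the partition function is $-n^{2+\epsilon_k}(E^*_\Sigma+o(1))$ \cite[Proposition 7.2]{B}. Thus, for $\omega>\inf\Sigma$,
\[
\lim_{n\to\infty}n^{-2-\epsilon_k}\log\mathbb P_n(x_{\max}\le\omega)=-\Phi(\omega).
\]
The next theorem concerns $\Phi$ itself and does not use this limit.

\begin{theorem}\label{T3}
Let $Q$ be analytic on $\Sigma$, and suppose $b=\max S$ is not a wall. Write $f(b-t)\sim\alpha t^\sigma$ with $\sigma=\frac{1-k}2+2m$. Then $\Phi(b-\varepsilon)\sim K_{k,m}\alpha^2\varepsilon^{4m+3}$ as $\varepsilon\downarrow0$, where
\[
K_{k,m}=c_k\Big(\frac{\Gamma(\sigma+1)}{(2m+1)!}\Big)^2(1+L)^{4m+2}
\Big(\frac{1+L}{4m+3}-\frac Lk\Big)>0 .
\]
Here $L=0$ if $k<1$. If $k>1$, $L$ is the unique positive solution of
\begin{equation}\label{Leq}
\int_0^1u^{\frac{k-1}2}\Big(\frac{1+Lu}{1+L}\Big)^{2m+1}du=\frac1k .
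\end{equation}
\end{theorem}

For $m=0$ and $k>1$ we find $L=\frac{(k-1)(k+3)}{(k+1)(3-k)}$. Therefore
\[
K_{k,0}=\frac{c_k}3\,\Gamma\Big(\frac{3-k}2\Big)^2\times
\begin{cases}1,&k<1,\\[1mm] \dfrac{16k}{(1+k)^3(3-k)},&k>1.\end{cases}
\]
Parts 1) and 3) of Theorem \ref{T2} give the following consequence.

\begin{corollary}
Let $d\ge2$ be even. For the confining polynomials of degree at most $d$ on $\R$, the orders of vanishing of $\Phi$ to the left of $b$ are exactly $3,7,\dots,2d-1$. If the support has $N$ intervals, the order is at most $2d+3-4N$.
\end{corollary}

To prove the theorem we solve a model problem at the edge. Let $\mathcal H$ be the Hilbert space defined by \eqref{norm}. Put $\gamma=\frac{1+k}2$ and $\rho=t^\sigma\chi_{(0,\infty)}\,dt$. Let $\mathcal C$ be the set of $\eta\in\mathcal H$ such that $\eta+\rho$ is a positive measure carried by $[1,\infty)$. Let $\mathcal C_0$ consist of its elements with compact support and mass zero. Both sets are convex.

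The space $\mathcal H$ embeds in the Sobolev space $H^{-\gamma}$. The two norms are equivalent on distributions of mass zero supported in a fixed compact set. Indeed, such a distribution satisfies $|\hat\eta(\xi)|\le c|\xi|\,\|\eta\|_{H^{-\gamma}}$ for $|\xi|\le1$, and $k<2$.

\begin{lemma}\label{L5}
We have $\inf_{\mathcal C_0}\|\eta\|^2=\min_{\mathcal C}\|\eta\|^2=K_{k,m}>0$.
\end{lemma}

\begin{proof}
a) \emph{$\mathcal C_0$ is dense in $\mathcal C$.} Take a smooth $\zeta$ supported in $[-2,2]$, with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Take a smooth probability density $\psi$ supported in $[3,4]$. For $\eta\in\mathcal C$ put
\[
\eta^\lambda=\zeta(t/\lambda)\,\eta-\kappa_\lambda\lambda^{-1}\psi(t/\lambda),
\qquad\kappa_\lambda=\int\zeta(t/\lambda)\,d\eta .
\]
The equivalence of norms for $\lambda=1$, followed by scaling, gives
\[
\|\eta^\lambda\|\le c\|\eta\|,\qquad|\kappa_\lambda|\le c\lambda^{-k/2}\|\eta\|.
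\]
Since $\lambda^{-1-k/2}=o(\lambda^\sigma)$, we have $\eta^\lambda\in\mathcal C_0$ for large $\lambda$. This family is bounded and agrees with $\eta$ on $(-\lambda,\lambda)$, so it converges weakly to $\eta$. By Mazur's lemma, $\eta$ lies in the norm closure of $\mathcal C_0$.

b) \emph{Reduction to least squares.} We use the Wiener--Hopf factorization of $|\xi|^{-2\gamma}$. Let $J^\gamma$ be convolution with $t_+^{\gamma-1}/\Gamma(\gamma)$. For $\eta\in\mathcal C_0$, the Fourier transform of $J^\gamma\eta$ is the function $(i\xi)^{-\gamma}\hat\eta$, because $\hat\eta$ is smooth and vanishes at $0$. Hence
\[
\|\eta\|^2=c_k\|J^\gamma\eta\|_{L^2}^2 .
\]
Conversely, if $\eta$ is tempered, supported in $[0,\infty)$, and $J^\gamma\eta\in L^2$, then Laplace transforms show that $\eta\in\mathcal H$ and that the same identity holds.

Put $r=2m+1$ and $B=\Gamma(\sigma+1)/r!$, so that $J^\gamma\rho=Bt_+^r$. In the variable $y=t-1$, write $\eta+\rho=B\nu$ and $F=J^\gamma\nu$. Then $\nu$ is a positive measure on $[0,\infty)$, and
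\begin{equation}\label{LS}
\|\eta\|^2=c_kB^2\Big(\frac1{2r+1}+\int_0^\infty\big(F(y)-(1+y)^r\big)^2dy\Big).
\end{equation}
By a), it suffices to minimize the right side over positive $\nu$, and to check that the minimizer is tempered.

c) \emph{The case $k<1$.} Here $\gamma<1$. On $(0,\infty)$, the function $(1+y)^r$ is the image under $J^\gamma$ of a positive combination of the powers $y^{j-\gamma}$, $0\le j\le r$. So the minimum of the integral in \eqref{LS} is zero.

d) \emph{The case $k>1$.} Put $a=\gamma-1=\frac{k-1}2$. The left side of \eqref{Leq} decreases strictly from $\frac1{a+1}$ to $\frac1{a+r+1}$, and $k=2a+1$. So $L$ exists and is unique. Define
\[
F_*(y)=\begin{cases}(1+L)^r(y/L)^a,&0\le y\le L,\\ (1+y)^r,&y\ge L,\end{cases}
\qquad\Delta=F_*-(1+y)^r .
\]
Equation \eqref{Leq} says that $\int_0^Ly^a\Delta\,dy=0$, that is, $\int F_*\Delta=0$. On $[0,L]$ the function $\Delta$ is strictly concave, with $\Delta(0)=-1$ and $\Delta(L)=0$. It therefore changes sign once, from negative to positive, at some $y_0\in(0,L)$. Also $\Delta'(L^-)\le0$, which means $(r-a)L\ge a$.

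For $x\ge0$ the function $\vartheta(y)=((y-x)_+/y)^a$ is nondecreasing. Hence
\[
\int_0^L(y-x)_+^a\Delta\,dy=\int_0^L\big(\vartheta(y)-\vartheta(y_0)\big)y^a\Delta\,dy\ge0 .
\]
Integrating against $\nu(dx)$ gives $\int F\Delta\ge0$. Consequently
\[
\int_0^\infty\big(F-(1+y)^r\big)^2dy\ge\int\Delta^2+2\int(F-F_*)\Delta\ge\int\Delta^2 .
\]
Using $\int F_*\Delta=0$ again, we compute
\[
\int\Delta^2=\frac{(1+L)^{2r+1}-1}{2r+1}-\frac{L(1+L)^{2r}}k .
\]
Inserted in \eqref{LS}, this gives $K_{k,m}$.

It remains to show that $F_*$ is attained. Let $\nu_*$ be the tempered distribution on $[0,\infty)$ with $J^\gamma\nu_*=F_*$. On $(-\infty,L)$ it is a positive multiple of $\delta_0$. Moreover
\[
J^a(y\nu_*)=yF_*'-aF_*=(1+y)^{r-1}\big((r-a)y-a\big)\chi_{(L,\infty)} .
\]
The right side is nondecreasing on $\R$, because $(r-a)L\ge a$. Thus $y\nu_*$, which is $J^{1-a}$ of its derivative, is nonnegative. Hence $\nu_*\ge0$.
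\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Rescale measures by $t=(b-x)/\varepsilon$, and divide them by $\alpha\varepsilon^{\sigma+1}$. This divides $\|\cdot\|^2$ by $\alpha^2\varepsilon^{2\sigma+2+k}=\alpha^2\varepsilon^{4m+3}$. By Theorem \ref{T1}, on any fixed compact set and for small $\varepsilon$, the measure $\mu$ becomes $p(\varepsilon t)\rho$, where $p$ is analytic near $0$ and $p(0)=1$.

\emph{Upper bound.} Let $\eta\in\mathcal C_0$. Let $\psi$ be a smooth probability density with compact support to the right of $1$ and of $\operatorname{supp}\eta$. Put
\[
\eta_\varepsilon=p(\varepsilon t)\eta-\kappa_\varepsilon\psi,\qquad
\kappa_\varepsilon=\int p(\varepsilon t)\,d\eta .
\]
Then $\kappa_\varepsilon\to0$, $\eta_\varepsilon$ has mass zero, and $\eta_\varepsilon\to\eta$ in $\mathcal H$ by the equivalence of norms. For small $\varepsilon$, undoing the scaling and adding $\mu$ gives a probability measure on $S\cap(-\infty,b-\varepsilon]$. Since $h=0$ on $S$, formula \eqref{quad} gives
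\[
\limsup_{\varepsilon\to0}\frac{\Phi(b-\varepsilon)}{\alpha^2\varepsilon^{4m+3}}\le\|\eta\|^2 .
\]
By Lemma \ref{L5}, the upper limit is at most $K_{k,m}$.

\emph{Lower bound.} Let $\mu_\varepsilon$ be the equilibrium measure on $\Sigma\cap(-\infty,b-\varepsilon]$, and now let $\eta_\varepsilon$ be the rescaling of $\mu_\varepsilon-\mu$. By \eqref{quad} and $h\ge0$,
\[
\|\eta_\varepsilon\|^2\le\frac{\Phi(b-\varepsilon)}{\alpha^2\varepsilon^{4m+3}},
\]
and the right side is bounded. Take a sequence realizing its lower limit, along which $\eta_\varepsilon$ converges weakly to some $\eta\in\mathcal H$. Then $\eta+\rho$ is a distributional limit of positive measures carried by $[1,\infty)$, so $\eta\in\mathcal C$. The lower limit is therefore at least $\|\eta\|^2\ge K_{k,m}$.
\end{proof}

\end{document}
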